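# How much memory does a stream deserve? Instance-adaptive bounded coresets for k-median

Claude

*Autonomous unpublished manuscript*

## Abstract

In a metric space of doubling dimension $D$, every k-median instance with $n$ points has an ε-bounded coreset of size $k\log n\cdot O(1/\varepsilon)^D$, and many instances have far smaller ones. We ask whether a streaming algorithm can work in memory proportional to the smallest coreset of the data it actually receives.

In one pass it cannot, and we determine the unavoidable overhead. For every fixed $D$ it is

$$\Theta\!\left(\frac{\log^{D+1}(1/\varepsilon)}{(\log\log(1/\varepsilon))^{D}}\right).$$

A second pass reduces the overhead to $O(\log(1/\varepsilon))$. Knowledge of the dimension matters: if a dimensionality-oblivious one-pass algorithm has overhead $\varphi^D$ for all $D$, then $\varphi=\Omega(1/\varepsilon)$. In arbitrary metrics, when the error may be $\alpha$ times larger, the overhead is $n^{\Theta(1/\alpha)}$.

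# 1 Introduction

An ε-bounded coreset compresses a dataset by moving its points onto a few representatives. The total movement is at most ε times the optimum k-median cost, so the cost of any clustering changes by at most that amount.

Streaming constructions of such coresets are usually judged against the worst dataset of a given dimension. This can be very pessimistic. Take $k=1$, two distant heavy points, and a faint cloud that is cheap to collapse. Three representatives suffice, whatever the dimension of the cloud.

Offline, one can try larger and larger sizes until the error is acceptable. A streaming algorithm has a harder choice. If it compresses the cloud, it spends error that it may need later. If it keeps the cloud and the stream ends, it has wasted memory. We determine the price of this choice.

## 1.1 Previous work

Coresets built by moving points within exponentially growing rings go back to Har-Peled and Mazumdar [10]. Frahling and Sohler [9] maintain coresets based on movement in Euclidean streams. For doubling metrics, Mazzetto, Pietracaprina and Pucci [12] give the `CoverWithBalls` construction. Bhattacharya, Freund and Jaiswal [4] bound, from above and below, the worst-case number of centers needed to reduce the cost by a factor ε.

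In general metrics, Meyerson's Online Facility Location (OFL) algorithm [13] underlies a line of streaming algorithms whose summaries have error proportional to the optimum cost [7, 6, 11, 5].

Our starting point is Badin's thesis [2]. It combines the PLS+ algorithm of [6] with `CoverWithBalls` into a two-pass construction that is oblivious to $D$. It also gives a one-pass construction in which the user fixes the memory and the accuracy depends on $D$.

For coresets that only need to preserve clustering costs, recent Euclidean streaming algorithms approach or match the offline size bounds [8, 15]. These bounds, like those above, are worst-case bounds. Choosing the size from the data to meet a target transport error has been studied offline [3]. To our knowledge, the streaming version has not been considered.

The closest phenomenon we know of is in another area. Pagh, Segev and Wieder [14] show that approximate membership needs extra space when the size of the set is unknown. There too, errors committed at different sizes accumulate.

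## 1.2 Summary of contributions

Our benchmark is the size of the smallest ε-bounded coreset, maximized over the prefixes of the stream, plus $k\log n$. The *overhead* of an algorithm is its memory divided by this benchmark. An algorithm has *slack* $\alpha\ge1$ if it returns an $\alpha\varepsilon$-bounded coreset. The worst-case size corresponds to overhead $O(1/\varepsilon)^D$. Put

$$\ell=\log(1/\varepsilon),\qquad w=\lceil(\log \ell)/D\rceil .$$

Our main result (Theorems 4 and 8) is that the best one-pass overhead is

$$\ell\cdot\Theta\!\left(\frac{\ell}{\alpha w}\right)^{D}$$

whenever $\ell/(\alpha w)$ exceeds an absolute constant. The hidden constants are absolute, and the case $\alpha=1$ is included. For fixed $D$ and $\alpha$, this is the formula in the abstract.

We also show what happens when the setting changes.

- With two passes and no slack, overhead $O(\ell)$ suffices for fixed $D$ (Theorem 6).
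- In arbitrary metrics, the one-pass overhead lies between $\Omega(n^{c/\alpha})$ and $O(\ell\, n^{C/\alpha})$, for $\alpha\le c\min\{1/\varepsilon,\log n\}$ (Theorems 5 and 9).
- If the algorithm is not told $D$, an overhead of $\varphi^D$ for all $D$ requires $\varphi=\Omega(1/(\alpha\varepsilon))$ (Theorem 10).

## 1.3 Structure of this paper

Section 2 fixes the model. Section 3 develops three building blocks and assembles them into algorithms. Section 4 proves the lower bounds, and Section 5 lists what remains open.

# 2 Preliminary notions

Let $(\mathcal M,\delta)$ be a metric space. Its **doubling dimension** is at most $D$, for an integer $D\ge1$, if every ball can be covered by $2^D$ balls of half the radius. For $0<\eta\le1$, a ball of radius $R$ is then covered by at most $(2/\eta)^D$ balls of radius $\eta R$. The space $\mathbb R^D_\infty$, that is, $\mathbb R^D$ with the maximum norm, has doubling dimension $D$.

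Datasets are multisets, logarithms are binary, and $0<\varepsilon\le1/4$. The letters $c,C,c_0,c_1,\dots$ denote positive absolute constants. Let

$$\nu_m(Y)=\min_{S\subseteq\mathcal M,\ |S|\le m}\ \sum_{y\in Y}\delta(y,S).$$

As usual, we assume that the minimum is attained.

**Definition** (Summary). *A weighted set $T$ is a summary of $Y$ with error $E$ if there is a map $\tau:Y\to T$ such that $\sum_y\delta(y,\tau(y))\le E$ and each $p\in T$ has weight $|\tau^{-1}(p)|$. An ε-bounded coreset is a summary with error $\varepsilon\nu_k(Y)$.*

Errors add under unions and compositions of summaries, and $|\nu_m(T)-\nu_m(Y)|\le E$. Our algorithms keep track of $E$ by adding up the movements they make. The smallest ε-bounded coreset of $Y$ has size

$$s(Y)=\min\{m:\nu_m(Y)\le\varepsilon\nu_k(Y)\}.$$

The **stream** $X$ is fixed in advance, its length is at most a known $n\ge2$, and $X_t$ is its prefix of length $t$. Memory is counted in stored points. An algorithm can compare and output only stream points that it has kept.

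**Definition** (Overhead). *Let $m_0=k\lceil\log n\rceil$ and*

$$\sigma=\sigma(X)=m_0+\max_t s(X_t).$$

*An algorithm has slack $\alpha$ and overhead $\rho$ if, on every stream $X$, with probability at least $2/3$ it never stores more than $\rho\,\sigma(X)$ points and returns an $\alpha\varepsilon$-bounded coreset.*

We maximize over prefixes because the stream may end at any time. The term $m_0$ is the order of memory that PLS+ already uses for constant accuracy. An overhead stated without reference to $k$ or $n$ must hold for all their values.

We use an offline routine $\mathrm{Offline}_m(T)$ that selects at most $m$ points of a weighted set $T$, with cost at most $c_0\nu_m(T)$. Local search [1] provides one, since restricting the centers to $T$ loses at most a factor 2. To *compress* $T$ means to move its weights to the nearest selected points.

Finally, define the **partition cost**

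$$\kappa_M(Y)=\min\sum_{P}|P|\operatorname{diam}(P),$$

where the minimum ranges over partitions of $Y$ into at most $M$ parts. Clearly $\nu_M\le\kappa_M$, and neither quantity increases when points are removed.

# 3 Instance-adaptive streaming algorithms

Section 3.1 shows that a fixed memory $M$ suffices for error $O(\kappa_M)$, and Section 3.2 bounds $\kappa_M$. Section 3.3 lets the memory grow under a fixed error budget. Sections 3.4 and 3.5 give the complete algorithms.

## 3.1 Summaries in fixed memory

### 3.1.1 Pseudocode and description

The first block is a variant of the phase-based algorithms of [7, 6, 11]. We include its analysis because we need the guarantee in terms of $\kappa_M$.

**Algorithm 1** `FixedMemory`$(M)$

```
T ← ∅;  F ← ∅;  E ← 0;  f ← 0
for each point x:
    p ← 1 if F = ∅ or f = 0, otherwise min{1, δ(x,F)/f}
    with probability p: add x to F
    otherwise: move x to its nearest point of F, adding the distance to E
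    if |F| = 10M:
        T ← compression of T ∪ F by Offline_M, adding its cost to E
        F ← ∅;  f ← E/M
```

The summary is $T\cup F$, which has at most $11M$ points. A **run** is one execution of OFL, from an empty $F$ to the next compression.

### 3.1.2 Analysis

Imagine each run continued until it opens $10M$ facilities or exhausts the stream. A run with $f>0$ is **regular** if both of the following hold:

1. It pays at most $24Mf$ in service cost.
2. If it opens $10M$ facilities, the points it has read have $\kappa_M>Mf$.

Runs with $f=0$ pay nothing and are also called regular.

**Lemma 1.** *Let $M\ge\log n$ be an integer. Conditionally on the past, a run is regular with probability at least $1-2n^{-7}$. If all runs are regular, then at all times $E\le c_1\kappa_M(Y)$, where $Y$ is the set of points read by `FixedMemory`.*

*Proof.* A point with opening probability $p$ pays $pf$ if it is not opened. Since $(1-p)e^{p/2}+p/2\le1$, the quantity $e^{\text{paid}/(2f)}2^{-|F|}$ is a supermartingale. Hence condition 1 fails with probability at most $2^{10M}e^{-12M}\le2^{-7M}$.

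For condition 2, let $Y'$ be the longest initial segment of the remaining stream with $\kappa_M(Y')\le Mf$. Fix an optimal partition of $Y'$. At most $M$ facilities are the first to open in their part. Once a part $P$ contains a facility, each of its points opens with probability at most $\operatorname{diam}(P)/f$. These bounds sum to at most $M$, so the number $N$ of further facilities satisfies $\mathbb E[2^N]\le e^M$. Therefore $\Pr[N\ge9M]\le2^{-7M}$, and the probability claim follows.

Now suppose all runs are regular. During a run that starts with error $E$, the error is at most $25E$. If the run is completed, then $E\le\kappa_M(Y)$. The compression then adds at most

$$c_0\bigl(\nu_M(Y)+25E\bigr)\le26c_0\kappa_M(Y).$$

Thus every run starts with error $O(\kappa_M(Y))$, which proves the bound. □

Each algorithm below starts at most $3n$ runs, always on consecutive stream points. All of them are regular with probability at least $1-6n^{-6}$. **We assume this event for the rest of Section 3.**

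## 3.2 Partitions from two solutions

The usual ring construction [10, 12] refines a single clustering. Part (b) of the next lemma uses two. If a moderately larger set of centers serves the data much better, then the improvement is concentrated in a few balls, which we can afford to subdivide more finely.

**Lemma 2.** *Let $|Y|\le n$, $m\ge m_0$ and $B>0$. Suppose that $\varepsilon\nu_k(Y)\le B$ and $\nu_m(Y)\le B$.*

*(a) In every metric space, $\kappa_M(Y)\le c_2B$ for $M\ge c_2\ell m$.*

*(b) Suppose the doubling dimension is at most $D$. Let $m\le m'\le\ell m$, $0<\eta\le1$ and $M\ge c_2\ell m(2/\eta)^D$. Then*

$$\kappa_M(Y)\le c_2\,\eta\left(\nu_{m'}(Y)+\Big(\frac{m'}{\ell m}\Big)^{1/D}B\right).$$

*Proof.* Let $K$ and $S$ be optimal sets of $k$ and $m$ centers. Put

$$r(y)=\delta(y,S)+\varepsilon^2\delta(y,K)+\varepsilon B/n .$$

Summed over $Y$, the last two terms contribute at most $2\varepsilon B$. In particular, $\sum_yr(y)\le3B$. We form groups of two kinds.

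Group the points with $\delta(y,K)\le4r(y)$ by their nearest center in $K$ and by $\lceil\log r(y)\rceil$. Since $\varepsilon B/n\le r(y)\le3B$, this gives $O(k(\log n+\ell))=O(\ell m)$ groups.

Group the other points by their nearest center $z\in S$ and by $\lceil\log r(y)\rceil$. Such a point satisfies $\delta(y,z)\le r(y)<\delta(y,K)/4$. The triangle inequality gives

$$\tfrac45\varepsilon^2\delta(z,K)\le r(y)\le\tfrac13\delta(z,K).$$

So each $z$ has $O(\ell)$ groups.

We now have $O(\ell m)$ groups. Each lies in a ball whose radius is at most $8r(y)$ for every member $y$. This proves (a).

For (b), let $S'$ be an optimal set of $m'$ centers, and put $\theta=(m'/(\ell m))^{1/D}$. Then $\varepsilon\le1/\ell\le\theta\le1$. Call $y$ *improved* if $\delta(y,S')<\delta(y,S)/4$.

The points that are not improved satisfy $\sum r(y)\le4\nu_{m'}(Y)+2\varepsilon B$. Partition them by covering each of the balls above with balls of $\eta$ times its radius. This uses $O(\ell m)(2/\eta)^D$ parts and costs at most $16\eta(4\nu_{m'}(Y)+2\theta B)$.

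Group the improved points by their nearest center $z'\in S'$. For each such point, $\delta(z',S)$ lies between $\frac34\delta(y,S)$ and $\frac54\delta(y,S)$. The whole group therefore lies in the single ball of radius $\delta(z',S)/3$ around $z'$. This radius is at most $\delta(y,S)$ for every member. Cover each of these balls with balls of $\eta\theta$ times its radius. This uses at most

$$m'\bigl(2/(\eta\theta)\bigr)^D=\ell m(2/\eta)^D$$

parts and costs at most $2\eta\theta B$. Adding the two contributions proves (b). □

## 3.3 Summaries under a fixed budget

### 3.3.1 Pseudocode and description

Given a budget $B>0$, let $s_B(Y)=\min\{m:\nu_m(Y)\le B\}$. The next algorithm keeps a guess $m$ of this quantity and raises it only when it has proof that the guess is too small.

Each value of $m$ defines a **round**, which uses a fresh copy of `FixedMemory` with parameter

$$M(m)=m\lceil c_2\ell(2/\eta)^D\rceil .$$

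An **epoch** consists of $w$ consecutive rounds. The test that raises $m$ looks at the summaries of all the rounds in the current epoch.

**Algorithm 2** `FixedBudget`$(B,m_{\rm start},\eta)$

```
m ← m_start;  start an epoch and its first round
for each point x:
    while Offline_m(summary of the current epoch, plus x) costs more than 2·c0·B:
        stop the current round, keeping its summary
        m ← 2^D · m
        if the current epoch has w rounds: start a new epoch
        start a new round, with FixedMemory(M(m))
    feed x to the current round
```

The output is the union of the summaries of all rounds.

### 3.3.2 Analysis

Treating the rounds separately would give error $O(\eta B)$ per round. We show that a whole epoch costs no more than this. The saving accounts for the factor $w$ in the main result.

**Lemma 3.** *Let $c_3=3c_1c_2(2c_0+1)$, $\eta\le1/c_3$ and $m_{\rm start}\ge m_0$. On an input $Y$ with $\varepsilon\nu_k(Y)\le B$, `FixedBudget` maintains $m\le\max\{m_{\rm start},2^Ds_B(Y)\}$ and stores $O(M(m))$ points. Its error is at most*

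$$c_3\,\eta B\left(1+\frac{\log(m/m_{\rm start})}{Dw}\right).$$

*Proof.* We prove by induction on arrivals that each epoch has error at most $c_3\eta B\le B$.

Let $Z$ consist of the points of the current epoch together with $x$. The set examined by the test is a summary of $Z$ with error $B$. If the test raises $m$, then $\nu_m(Z)>2B-B=B$, and so $s_B(Y)>m$. This gives the bound on $m$. When $x$ is finally fed to a round, we have instead

$$\nu_m(Z)\le B':=(2c_0+1)B .$$

Let $Y_0,Y_1,\dots$ be the inputs of the rounds of this epoch, numbered backwards from the current one. Round $j\le w-1$ has guess $m2^{-Dj}$. The test passed by its last point, if it has any, shows that $\nu_{m2^{-Dj}}(Y_j)\le B'$. Since the sets $Y_j$ partition $Z$, we also have

$$\sum_j\nu_m(Y_j)\le\nu_m(Z)\le B'.$$

Because $2^{D(w-1)}\le\ell$, Lemma 2(b) applies to $Y_j$ with budget $B'$ and the two sizes $m2^{-Dj}$ and $m$. By Lemma 1, the error of the epoch is at most

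$$c_1c_2\eta\sum_{j\le w-1}\Big(\nu_m(Y_j)+2^j\ell^{-1/D}B'\Big)\le3c_1c_2\eta B'=c_3\eta B .$$

This completes the induction. Each epoch multiplies $m$ by $2^{Dw}$, which bounds the number of epochs. The memory bound holds because the sizes of the rounds grow geometrically. □

## 3.4 One-pass coreset construction

### 3.4.1 Pseudocode and description

The true budget $\varepsilon\nu_k(X_t)$ grows with the stream, so we must estimate it. Apply Lemma 2 with $1/4$ in place of ε, with $B=\nu_k(Y)$, and with $m=m'=m_0$. This recovers two standard bounds, which are trivial when $\nu_k(Y)=0$:

$$\kappa_{\lceil 2c_2m_0\rceil}(Y)\le c_2\nu_k(Y),\qquad s(Y)\le m_0\,(C/\varepsilon)^D. \tag{1}$$

The first holds in every metric space. We therefore run a copy of `FixedMemory`$(\lceil2c_2m_0\rceil)$ on the whole stream. Let $U_t$ be its error plus the cost of $\mathrm{Offline}_k$ on its summary. By Lemma 1,

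$$\nu_k(X_t)\le U_t\le c_4\nu_k(X_t).$$

Put $\beta=3c_0+2$ and $\gamma=\alpha/(2\beta c_4)$. The algorithm works in **phases**. Each phase has a fixed budget $B$ and runs a *phase routine* on its own points. In the initial phase, where $B=0$, there are at most $k$ distinct points and we store them exactly.

**Algorithm 3** `AdaptiveCoreset`

```
B ← 0
for each point x_t:
    update U_t
    if ε·U_t > B:
        T ← the summary of X_{t-1} (old points and current phase);  E ← its error
        compress T by Offline_m, for the least m whose cost is ≤ c0·(γB + E)
        keep the result as the summary of the old points
        B ← β·ε·U_t;  restart the phase routine with budget B
    feed x_t to the phase routine
return the union of the old summary and the summary of the current phase
```

### 3.4.2 Analysis

At every time $t$ in a phase with budget $B$,

$$\nu_\sigma(X_t)\le\varepsilon\nu_k(X_t)\le B\le\beta c_4\,\varepsilon\nu_k(X_t). \tag{2}$$

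Suppose that the phase routine always has error at most $\gamma B$. We claim that the total error is always at most $2\gamma B$. If this holds at the end of a phase, then after compression the error is at most

$$2\gamma B+3c_0\gamma B=\beta\gamma B\le\gamma B_{\rm new},$$

and the next phase adds at most $\gamma B_{\rm new}$. By (2), the output is then an $\alpha\varepsilon$-bounded coreset. It remains to choose the phase routine and bound the memory.

**Theorem 4.** *In spaces of doubling dimension at most a given $D$, for every $\alpha\ge1$ there is a one-pass algorithm with slack $\alpha$ and overhead*

$$\ell\cdot\left(C\Big(1+\frac{\ell}{\alpha w}\Big)\right)^{D}.$$

*Proof.* Use `FixedBudget`$(B,m_0,\eta)$ as the phase routine. By (2) and Lemma 3, its guess never exceeds $2^D\sigma$. By (1), $\log(2^D\sigma/m_0)=O(D\ell)$. The factor in parentheses in Lemma 3 is therefore at most some $J=O(\ell/w)$, with $J\ge1$ known in advance. Choose

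$$\eta=\min\{1,\gamma/J\}/c_3 .$$

The routine then has error at most $\gamma B$ and stores $O(M(2^D\sigma))$ points.

At a phase change with $B>0$, apply Lemma 2(b) to $X_{t-1}$ with $m=m'=\sigma$. It gives $\nu_{M(\sigma)}(X_{t-1})\le2c_2\eta B\le\gamma B$. Hence the compression keeps at most $M(\sigma)$ points. When $B=0$ it keeps at most $k$.

The estimator stores $O(m_0)$ points. Substituting $1/\eta=O(1+\ell/(\alpha w))$ into $M(2^D\sigma)$ proves the theorem. □

**Theorem 5.** *In arbitrary metric spaces, for every $\alpha\ge1$ there is a one-pass algorithm with slack $\alpha$ and overhead $O(\ell\,n^{C/\alpha})$.*

*Proof.* Let $a=\lfloor\min\{\gamma/(c_1c_2),\log n\}\rfloor$. If $a=0$, then $\alpha=O(1)$ and we may store the whole stream.

Otherwise, the phase routine has rounds $j=1,\dots,a$. Round $j$ runs `FixedMemory`$(M_j)$ with $M_j=\lceil c_2\ell m_0n^{j/a}\rceil$. If an insertion would raise the error of the round above $c_1c_2B$, we undo it and give that point to the next round.

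By (2) and Lemmas 1 and 2(a), this cannot happen once $M_j\ge c_2\ell\sigma$. Nor can it happen in round $a$, where $M_a\ge n$. The routine thus has error at most $ac_1c_2B\le\gamma B$. Since the $M_j$ grow geometrically, it stores $O(\ell\sigma n^{1/a})$ points.

Here $\gamma\ge1$, so by (2) each compression keeps at most $\sigma$ points. Finally, $n^{1/a}=O(n^{C/\alpha})$. □

## 3.5 Two-pass coreset construction

The overhead in Theorem 4 comes from the wide range of sizes that the guess may have to cross. A cheap first pass narrows this range.

**Theorem 6.** *In spaces of doubling dimension at most a given $D$, there is a two-pass algorithm with slack $1$ and overhead $\ell\cdot(C\min\{D,\log\ell\})^D$. For fixed $D$, this is $O(\log(1/\varepsilon))$.*

*Proof.* In the first pass, use Theorem 4 with $\alpha=\ell$, which has overhead $\ell\cdot O(1)^D$. Let $B$ be ε times the final estimate $U_t$. The resulting summary $T$ has error $\ell B$. If $B=0$, we are done.

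Let $m_1$ be the least $m\ge m_0$ for which $\mathrm{Offline}_m(T)$ costs at most $c_0(\ell+1)B$. Then $m_1\le\sigma$ and $\nu_{m_1}(X)=O(\ell B)$. Apply Lemma 2(b) with budget $O(\ell B)$, with $m=m'=m_1$, and with $\eta=c/\ell$. It gives

$$s_B(X)\le m_1(C\ell)^{D+1}.$$

In the second pass, run `FixedBudget`$(B,m_1,\eta)$. The factor in parentheses in Lemma 3 is now $O(1+(\log\ell)/w)=O(\min\{D,\log\ell\})$. Taking $\eta=c/\min\{D,\log\ell\}$ makes the error at most $B/c_4\le\varepsilon\nu_k(X)$. Since $s_B(X)\le\sigma$, the memory is $O(M(2^D\sigma))$. □

# 4 Lower bounds

The lower bounds hold already for $k=1$, and in two models.

- In the **point model** of Section 2, the algorithm may also keep unlimited side information.
- In the **bit model**, the algorithm sees coordinates and may output any points. Overhead $\rho$ then means a state of at most $\rho\sigma$ bits.

## 4.1 A family of hard streams

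### 4.1.1 Description

The stream is a sequence of batches of growing size. After each batch, an offline solution can spend most of its budget on collapsing that batch, because it can afford to represent the earlier, smaller batches accurately. An algorithm with low overhead must compress each batch when it arrives, and so it pays for most of them.

Fix positive integers $L,h,q,Z,g_0$. Fix also nondecreasing sequences of positive integers $d_i\le D_i$, for $1\le i\le L$. Put

$$g_i=2^{d_i+1}h\,g_{i-1},\qquad N_i=g_i\,h\,q^{d_i},\qquad V=N_L .$$

Each $N_i$ divides $V$. The parameters are **admissible** if

$$L\ge2200\,\alpha q,\quad L4^hZ\le1/\varepsilon,\quad 2g_i\le Z^{D_i}\ \text{ for all } i,$$

$$n\ge2+L4^hV,\quad g_0\ge\max\{50,\log n\}.$$

We regard each $\mathbb R^d$ as a subspace of the higher-dimensional ones by appending zeros.

The stream begins with two *anchors*, $0$ and $-(4V/\varepsilon)e_1$, and continues with batches $1,\dots,L$. Batch $i$ has $g_i$ *clusters*. Each cluster is based at a previously unused integer point $u\in[0,Z)^{D_i}$. There is enough room, since $g_1+\dots+g_i\le2g_i$.

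A cluster has one *site* for each level $a\in\{1,\dots,h\}$ and each $v\in\{0,\dots,q-1\}^{d_i}$. A site has two *candidate positions*,

$$u+4^{-a}\Big(2e_1+\frac vq+\frac{b\,e_1}{2q}\Big),\qquad b\in\{0,1\}.$$

An independent fair bit selects one of them, and the batch contains $4^aV/N_i$ copies of that point.

Batch $i$ thus has $N_i$ sites and at most $4^hV$ points. A candidate position of level $a$ is at distance at least

$$\Delta_a=4^{-a}/(2q)$$

from every other candidate position and from both anchors.

### 4.1.2 Analysis

**Lemma 7.** *Let the parameters be admissible and let $k=1$. Suppose that a single one-pass algorithm has slack $\alpha$ and overhead $\rho_i$ on streams in $\mathbb R^{D_i}_\infty$, for each $i$. Then, in either model, $\rho_i>hq^{d_i}/32$ for some $i$.*

*Proof.* **The budget.** Every prefix containing both anchors has $\varepsilon\nu_1\ge4V$. Placing the center at the origin shows that the whole stream has $\nu_1\le4V/\varepsilon+L4^hVZ\le5V/\varepsilon$. A correct output therefore has error at most $5\alpha V$.

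**The benchmark.** Consider the prefix ending with batch $i$. Serve each cluster of batch $i$ from its base point. This uses $g_i$ centers and costs at most $3V$.

For $j\ge1$, each level $a$ of a cluster in batch $i-j$ lies in a $d_{i-j}$-dimensional cube of side $4^{-a}$. Divide this cube into subcubes of side $2^{-j}4^{-a}$ and put a center in each. The batch then costs at most $2^{-j}V$. The number of centers used for it is

$$g_{i-j}\,h\,2^{jd_{i-j}}\le2^{-j}g_i .$$

Including the anchors, we have at most $2g_i+2$ centers, of total cost at most $4V$. The same centers serve every shorter prefix. Hence this prefix has $\sigma\le2g_i+2+g_0\le3g_i$.

Suppose that $\rho_i\le hq^{d_i}/32$ for all $i$. The stream could end after batch $i$. So, with probability at least $2/3$, the memory at that moment is at most $N_i/8$. In that case, call the state *small*.

We now define, in each model, what it means to *lose* a batch. Each batch will be lost with probability at least $0.65$, and the final error will be at least $V/(128q)$ times the number of lost batches.

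**The point model.** A batch is lost if the state after it is small. At least $7N_i/8$ of its sites are then absent from the output. Each absent site of level $a$ contributes at least $(4^aV/N_i)\Delta_a=V/(2qN_i)$ to the error. Both claims follow.

**The bit model.** Surround each candidate position of level $a$ with a ball of radius $\Delta_a/4$. These balls are disjoint. Guess the bit of each site by choosing the ball that holds more output weight, breaking ties by a fixed rule. Batch $i$ is lost if more than $N_i/4$ of its guesses are wrong.

Consider a wrong guess for a site of multiplicity $\mu$. If the true ball holds weight less than $\mu/2$, then at least $\mu/2$ points have left it. Otherwise the false ball also holds weight at least $\mu/2$, all of which came from elsewhere. In both cases, at least $\mu/2$ points move by at least $\Delta_a/4$. Each movement is charged at most twice, once at its source and once at its destination. Every wrong guess therefore contributes at least $V/(32qN_i)$, and a lost batch contributes at least $V/(128q)$.

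Now fix the algorithm's coins and the bits of all other batches. The guesses for batch $i$ are then a function of the state after that batch. There are at most $2^{N_i/8+1}$ small states. By Hoeffding's inequality, a fixed vector of guesses makes at most $N_i/4$ mistakes with probability at most $e^{-N_i/8}$. Since $N_i\ge200$, the probability that the state is small and the batch is not lost is at most

$$2(2/e)^{N_i/8}\le1/60 .$$

So the batch is lost with probability at least $2/3-1/60=0.65$.

**Conclusion.** By Markov's inequality applied to the batches that are not lost, at least $0.3L$ batches are lost with probability at least $1/2$. The error is then at least

$$\frac{0.3\,LV}{128\,q}>5\alpha V .$$

Hence the algorithm fails with probability at least $1/2$ on some stream, a contradiction. □

Knowing the exact length of the stream would not help. Every prefix used above can be padded with copies of the origin without affecting the estimates.

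## 4.2 Consequences

**Theorem 8.** *If $\ell\ge C\alpha w$, then every one-pass algorithm with slack $\alpha$ in $\mathbb R^D_\infty$ has overhead at least*

$$\ell\cdot\left(\frac{c\,\ell}{\alpha w}\right)^{D}.$$

*This holds already for $k=1$ and $n=\lceil\varepsilon^{-3D}\rceil$.*

*Proof.* Take $d_i=D_i=D$ and

$$h=\lfloor\ell/8\rfloor,\quad L=\Big\lfloor\frac{\ell}{16w}\Big\rfloor,\quad q=\Big\lfloor\frac L{2200\alpha}\Big\rfloor,\quad Z=\lfloor2^{\ell/2}\rfloor,\quad g_0=\lceil2^{D\ell/8}\rceil .$$

For $C$ large enough, $\ell$ is large and $q=\Omega(\ell/(\alpha w))$ is positive.

Since $2^{D+1}h\le2^D\ell\le2^{2Dw}$, we have $2g_L\le4\cdot2^{D\ell/4}\le Z^D$. Next, $L4^hZ\le\ell\,2^{3\ell/4}\le1/\varepsilon$. Finally,

$$L4^hV\le2^{\ell}\,2^{D\ell/2}\,\ell^{D+1}\le n-2,$$

and $g_0\ge\max\{50,\log n\}$. The parameters are admissible, and Lemma 7 gives overhead greater than $hq^D/32$. □

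Theorems 4 and 8 together give the main result.

**Theorem 9.** *If $1\le\alpha\le c\min\{1/\varepsilon,\log n\}$, then every one-pass algorithm with slack $\alpha$ for arbitrary metrics has overhead $\Omega(n^{c/\alpha})$.*

*Proof.* Take $h=1$, $q=Z=2$, $L=\lceil4400\alpha\rceil$, $g_0=\lceil n^{1/8}\rceil$ and $D_i=\lceil\log n\rceil$. Let every $d_i$ equal $d=\lfloor\log n/(8L)\rfloor$.

For small $c$, we have $d\ge1$ and $8L\le1/\varepsilon$, and $n$ is large. Moreover, $g_L\le2n^{3/8}$ and $V\le2n^{1/2}$. The parameters are therefore admissible. Lemma 7 gives overhead greater than $2^d/32\ge n^{1/(16L)}/32$. □

In particular, for $\varepsilon\le1/\log n$, polylogarithmic overhead in arbitrary metrics requires slack $\Omega(\log n/\log\log n)$.

Call an algorithm **dimensionality-oblivious** if it is given $k,\varepsilon,\alpha,n$ and learns about the space only through distances between stream points. Theorem 4 has base $O(\log(1/\varepsilon))$ in every dimension. No single oblivious algorithm can achieve this.

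**Theorem 10.** *Let $\alpha\varepsilon\le c$. Suppose that a dimensionality-oblivious one-pass algorithm has slack $\alpha$ and, for every $D$, overhead at most $A\varphi^D$ in spaces of doubling dimension $D$. Here $A$ and $\varphi$ may depend on $\alpha$ and $\varepsilon$. Then $\varphi=\Omega(1/(\alpha\varepsilon))$.*

*Proof.* Take $h=1$, $Z=16$, $L=\lfloor1/(64\varepsilon)\rfloor$ and $q=\lfloor L/(2200\alpha)\rfloor$. For a large integer $D_0$, put $d_i=D_i=2^iD_0$, $g_0=2^{D_0}$ and $n=2+4LV$.

Then $\log g_i\le3D_i$, so $2g_i\le Z^{D_i}$. With $\alpha$ and $\varepsilon$ fixed, $\log n$ grows linearly in $D_0$ while $g_0$ grows exponentially. The parameters are thus admissible for all large $D_0$.

By obliviousness, the algorithm treats a prefix in $\mathbb R^{D_i}_\infty$ exactly as it treats the same prefix in $\mathbb R^{D_L}_\infty$. Lemma 7 applies and gives $A\varphi^{D_i}>q^{D_i}/32$ for some $i$. Letting $D_0\to\infty$ yields $\varphi\ge q$. □

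# 5 Conclusions

A one-pass algorithm cannot keep its memory within a constant factor of the best bounded coreset, because error spent early in the stream cannot be recovered. In a known, fixed dimension, the loss is polylogarithmic in $1/\varepsilon$, and Theorems 4 and 8 determine it up to a constant factor. A second pass provably reduces it.

Three questions remain open. First, our bounds match when memory is counted in points. In the bit model they differ by the cost of encoding a weighted point. Second, Theorem 10 uses dimensions that are very large compared with $1/\varepsilon$, so the best oblivious overhead in moderate dimensions is not settled. Third, our algorithms call an offline routine after every arrival. Their update time is polynomial, and we have not tried to optimize it.
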